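\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\d{\,{\textnormal{d}}}
\newcommand{\Xp}{\mathcal{X}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}

\begin{document}
\title{On the distributions with a prescribed conversion\\ between quantiles and $L_p$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random variable with a finite moment of order $p-1$, the quantile of level $\tau$ is the $L_p$-quantile of some level $\omega(\tau)$. \cite{BBP16} showed that $\omega$ is the identity for the Student $t$ distribution with $p$ degrees of freedom. We solve the inverse problem for an arbitrary conversion function $\omega$ and every real $p>1$. The function $\omega$ determines the distribution up to location and scale, and a non-decreasing left-continuous $\omega$ occurs if and only if both $1/\omega$ and $1/(1-\omega)$ have infinite integral. This condition does not depend on $p$. Nothing is assumed about densities, atoms, the support or the regularity of the tails, and the solution depends continuously on $\omega$. It follows that location-scale models are the only regression models in which one change of level, common to all values of the covariates, turns the $L_p$-quantile curves into the quantile curves.
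\end{abstract}

\textbf{keywords}: Expectiles; generalised quantiles; calibration of risk measures; location-scale models; maximum principle.

\section{Introduction}
Replacing the absolute loss of quantile regression \citep{KB78} by a smoother one leads to the expectiles of \cite{NP87}, the $M$-quantiles of \cite{BC88} and the $L_p$-quantiles of \cite{Chen96}. These functionals are convenient to estimate, but their level is not the probability of falling below them. They are therefore often interpreted by converting their level into a quantile level. \cite{Efron91} did this empirically in regression. \cite{Jones94} observed that $M$-quantiles are the quantiles of an auxiliary distribution, and \cite{AR95} gave conditions under which a quantile equals an expectile. \cite{YT96} studied the function that converts quantile levels into expectile levels, and showed that in a location-scale model it is free of the covariates.

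The same conversion is needed in risk management, where generalised quantiles compete with Value-at-Risk \citep{BKMR14}. \cite{Taylor08} used it to estimate Value-at-Risk from expectiles, and \cite{DGS19} used its asymptotic form for heavy tails to estimate extreme quantiles from $L_p$-quantiles. The corresponding conversion between Value-at-Risk and Expected Shortfall is the PELVE of \cite{LW23}. Its inverse problem, which is to recover a distribution from a given conversion, was studied by \cite{ALW23}. They found that the solution need not be unique up to location and scale, even when the PELVE is constant.

For generalised quantiles the inverse problem goes back to \cite{Koenker92,Koenker93}, who asked when expectiles and quantiles agree at all levels and obtained the rescaled Student $t$ distributions with two degrees of freedom. \cite{Zou14} characterised the distributions whose $\omega(\tau)$ expectile is the $\tau$ quantile, for a monotone function $\omega$. For other orders, \cite{BBP16} proved that quantiles and $L_p$-quantiles agree for the Student $t$ distribution with an integer number $p$ of degrees of freedom, and \cite{BMP22} found similar identities between $L_p$-quantiles of two different orders. These last two papers start from a given distribution. They leave open which conversions are possible, and how much a conversion reveals about the distribution.

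Here we answer both questions for every real $p>1$. Given a non-decreasing left-continuous function $\omega:(0,1)\to[0,1]$, there is a non-degenerate distribution whose $L_p$-quantile of level $\omega(\tau)$ is its quantile of level $\tau$, for all $\tau$, if and only if
\begin{equation}\label{eq:omega}
\int_0^1\frac{\d\tau}{\omega(\tau)}=\int_0^1\frac{\d\tau}{1-\omega(\tau)}=\infty .
\end{equation}
This distribution is unique up to location and scale. The only assumption is the finite moment of order $p-1$ which is needed to define $L_p$-quantiles. Thus the shape of any such distribution can be recovered from the probabilities with which its $L_p$-quantiles are exceeded, without knowing any of their values.

The closest earlier result is that of \cite{Zou14}, and the new content of our theorems is the case $p\neq2$. For $p=2$ the problem reduces to a first order differential equation that can be integrated. For general $p$ it is a nonlinear integral equation which couples each level with all the others. We treat it with a maximum principle. This is immediate for bounded variables. For unbounded ones the main step is to prove that two variables with the same conversion have asymptotically proportional $L_p$-quantiles, however irregular their tails may be.

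Section~\ref{sec:Lp} introduces the conversion function and shows that \eqref{eq:omega} is necessary. Section~\ref{sec:prop} compares two distributions that have the same conversion function. The main theorems and their consequences are in Section~\ref{sec:main}, which ends with an example showing that uniqueness can fail for the conversion between two orders greater than one. The proof of the result on the tails is given in the Appendix.

\section{$L_p$-quantiles and conversion functions}\label{sec:Lp}
Fix a real number $p>1$ and put $a=p-1$. Let $\Xp$ be the class of non-constant random variables $X$ with $E|X|^a<\infty$. We write $q_\tau(X)=\inf\{x:F_X(x)\geq\tau\}$, $x_+=\max(x,0)$ and
\[
M^-_X(x)=E[(x-X)_+^a],\qquad M^+_X(x)=E[(X-x)_+^a],\qquad
R_X(x)=\frac{M^-_X(x)}{M^-_X(x)+M^+_X(x)} .
\]
The $L_p$-quantile $\rho_{p,t}(X)$ of level $t\in(0,1)$ is the unique solution $x$ of
\begin{equation}\label{eq:foc}
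tM^+_X(x)=(1-t)M^-_X(x),
\end{equation}
that is, of $R_X(x)=t$. When $E|X|^p<\infty$ it minimises $E[t(X-x)_+^p+(1-t)(x-X)_+^p]$. We let $\rho_{p,0}(X)$ and $\rho_{p,1}(X)$ be the essential infimum and supremum of $X$, and we abbreviate
\[
x_t=\rho_{p,t}(X),\qquad y_t=\rho_{p,t}(Y),\qquad t\in[0,1].
\]
The function $R_X$ is continuous and increases strictly from $0$ to $1$ on $(x_0,x_1)$. Hence $t\mapsto x_t$ is an increasing homeomorphism of $[0,1]$ onto the interval $[x_0,x_1]$ of the extended real line.

The \emph{conversion function} of $X$ is $\omega_X(\tau)=R_X(q_\tau(X))$. It is the only function from $(0,1)$ to $[0,1]$ such that
\[
\rho_{p,\omega_X(\tau)}(X)=q_\tau(X)\qquad\text{for all }\tau\in(0,1).
\]
It is also the left-continuous quantile function of $U=R_X(X)$, a population version of the $M$-quantile coefficient used by \cite{CT06}. We denote the law of $U$ by $\pi_X$, so that $\omega_X$ and $\pi_X$ determine each other. Since $X=x_U$ almost surely, we have $\pi_X([0,t])=P(X\leq x_t)$, and $\pi_X$ can have an atom at $0$ or $1$ only if the corresponding endpoint $x_0$ or $x_1$ is finite. Put $\psi(u)=\operatorname{sign}(u)|u|^a$, and let $w_t(s)=t$ for $s>t$ and $w_t(s)=1-t$ for $s\leq t$. Then \eqref{eq:foc} becomes
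\begin{equation}\label{eq:main}
\int_{[0,1]}w_t(s)\,\psi(x_s-x_t)\d\pi_X(s)=0,\qquad t\in(0,1).
\end{equation}

We say that $X$ and $Y$ are of the same \emph{type} if $Y\stackrel{d}{=}\mu+\lambda X$ with $\mu\in\R$ and $\lambda>0$. In that case $\pi_X=\pi_Y$. We call $X$ \emph{standardised} if $M_X^-(0)=M_X^+(0)=1$. Every type in $\Xp$ contains exactly one standardised law, that of $(X-x_{1/2})/M_X^+(x_{1/2})^{1/a}$. Note also that $R_{-X}(-x)=1-R_X(x)$, so $\pi_{-X}$ is the image of $\pi_X$ under $s\mapsto1-s$. This allows us to transfer statements from the upper tail to the lower one.

A probability measure $\pi$ on $[0,1]$ is called \emph{admissible} if
\[
\int\frac{\d\pi(s)}{s}=\int\frac{\d\pi(s)}{1-s}=\infty,
\]
where $1/0=\infty$. This is condition \eqref{eq:omega} for its quantile function.

\begin{proposition}\label{prop:nec}
For every $X\in\Xp$ the measure $\pi_X$ is admissible.
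\end{proposition}
\begin{proof}
It is enough to treat the second integral. We may assume that $X$ is standardised and that $\pi_X(\{1\})=0$. Consider the finite measure $\d\nu(s)=(1+x_s)^a\d\pi_X(s)$ on $[1/2,1)$. For $1/2\leq t<1$ we have $x_t\geq0$ and $0<M_X^+(x_t)\leq\nu((t,1))$. Since $M^-_X\geq1$ on $[0,\infty)$ and $M_X^-(x)/x^a\to1$ as $x\to\infty$, there is $k>0$ with $M^-_X(x)\geq k(1+x)^a$ for $x\geq0$. From $1-t\leq M_X^+(x_t)/M_X^-(x_t)$ we get, for every $c\in[1/2,1)$,
\[
\int_{(c,1)}\frac{\d\pi_X(t)}{1-t}\geq k\int_{(c,1)}\frac{\d\nu(t)}{\nu((t,1))}\geq k .
\]
If the whole integral were finite, the left hand side would tend to zero as $c\to1$.
\end{proof}

The next proposition explains the role of admissibility. It is exactly the condition that prevents a part of the moment of order $a$ from escaping to infinity.

\begin{proposition}\label{prop:lim}
Let $X_1,X_2,\ldots$ be standardised and converge in distribution to a random variable $X$. Then $\pi_{X_n}$ converges weakly to a probability measure $\pi$. The variable $X$ is standardised if and only if $\pi$ is admissible, and in that case $\pi=\pi_X$.
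\end{proposition}
\begin{proof}
By Fatou's lemma the numbers $\eta_\pm=1-M_X^\pm(0)$ are non-negative. For fixed $x$, the function $u\mapsto(u-x)_+^a-u_+^a$ is continuous and is $o(|u|^a)$ as $|u|\to\infty$. As $E|X_n|^a=2$, its values at $X_n$ are uniformly integrable, and so $M^+_{X_n}(x)\to M_X^+(x)+\eta_+$. In the same way $M^-_{X_n}(x)\to M_X^-(x)+\eta_-$. The sum of these two limits is at least $1$. Therefore
\[
R_{X_n}(x)\longrightarrow R(x)=\frac{M_X^-(x)+\eta_-}{M_X^-(x)+M_X^+(x)+\eta_-+\eta_+}.
\]
The functions $R_{X_n}$ are monotone and $R$ is continuous, so the convergence is locally uniform. Hence $\pi_{X_n}$ converges weakly to the law $\pi$ of $R(X)$.

If $\eta_+=\eta_-=0$, then $X$ is standardised and $\pi=\pi_X$, which is admissible by Proposition~\ref{prop:nec}. If $\eta_+>0$, then $1/(1-R(x))$ is at most a constant multiple of $1+|x|^a$. Thus $E[1/(1-R(X))]<\infty$ and $\pi$ is not admissible. If $\eta_->0$, the same argument applies to $1/R$.
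\end{proof}

\section{Some properties of distributions with the same conversion function}\label{sec:prop}
Throughout this section $X$ and $Y$ belong to $\Xp$. We begin with the maximum principle.

\begin{proposition}\label{prop:max}
Suppose that $\pi_X=\pi_Y$ and that, for some $\lambda>0$, the function $t\mapsto y_t-\lambda x_t$ attains its supremum or its infimum on $(0,1)$. Then $Y\stackrel{d}{=}\mu+\lambda X$ for some $\mu\in\R$.
\end{proposition}
\begin{proof}
Let $t$ be the extremal point and $\pi=\pi_X$. The difference $\psi(y_s-y_t)-\psi(\lambda(x_s-x_t))$ does not change sign for $s\in(0,1)$. By continuity this remains true at $s=0$ and $s=1$ when they are atoms of $\pi$. By \eqref{eq:main} and the homogeneity of $\psi$, its integral against $w_t(s)\d\pi(s)$ is zero. Hence it vanishes $\pi$-almost everywhere, and so $y_s-\lambda x_s$ is $\pi$-almost everywhere constant. The laws of $X$ and $Y$ are the images of $\pi$ under $s\mapsto x_s$ and $s\mapsto y_s$, which gives the result.
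\end{proof}

For unbounded variables an extremum need not be attained. The following proposition, proved in the Appendix, supplies the value of $\lambda$ that has to be used. It requires the conversions to agree only in the tail.

\begin{proposition}\label{prop:tail}
Suppose that $\pi_X$ and $\pi_Y$ coincide on $[t_0,1]$ for some $t_0<1$, and that $y_1=\infty$. Then $x_1=\infty$, and $y_t/x_t$ converges to a finite positive limit as $t\to1$.
\end{proposition}

When both tails are unbounded we must also control the difference $y_t-\lambda x_t$. We use a penalisation of Phragm\'en--Lindel\"of type, a device borrowed from the theory of elliptic equations \citep[see][]{PW67}.

\begin{proposition}\label{prop:PL}
Suppose that $\pi_X=\pi_Y$, that $x_0=-\infty$ and $x_1=\infty$, and that $y_t/x_t\to1$ both as $t\to0$ and as $t\to1$. Then $Y\stackrel{d}{=}\mu+X$ for some $\mu\in\R$.
\end{proposition}
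\begin{proof}
Let $T$ be the increasing homeomorphism of $\R$ defined by $T(x_t)=y_t$. Then $h(u)=T(u)-u$ is $o(|u|)$ as $|u|\to\infty$. By Proposition~\ref{prop:max} it suffices to show that $h$ attains its supremum.

Fix $\beta\in(0,1)$ with $\beta>1-a$ and put $V(u)=|u|+|u|^\beta$. For $0<\eps\leq1/10$ the function $h-\eps V$ attains its maximum at a point $z=z_\eps$. We shall bound $|z_\eps|$ independently of $\eps$. This is enough, since any limit point of $z_\eps$ as $\eps\to0$ then maximises $h$.

We may assume that $b=((1-\beta)|z|^\beta-1)/4$ is positive. Then $|z|>1$, $b\leq|z|/4$ and $|V'(z)|\leq2$. Put
\[
D(u)=V(z)+V'(z)(u-z)-V(u)=(1-\beta)|z|^\beta+V'(z)u-V(u).
\]
The function $V$ is concave on each half-line and $V(u)\leq2|u|+1$. Therefore
\begin{equation}\label{eq:D}
D(u)\geq0\quad\text{if }uz\geq0,\qquad\qquad D(u)\geq4(b-|u|)\quad\text{for all }u.
\end{equation}
Let $\lambda=1+\eps V'(z)\geq4/5$ and $\eta=\eps/\lambda\leq1/8$. The choice of $z$ gives
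\[
T(u)-T(z)\leq\lambda\bigl(u-z-\eta D(u)\bigr)\qquad\text{for all }u.
\]
We apply \eqref{eq:main} to both $X$ and $Y$ at the level $t=R_X(z)$. With $U=R_X(X)$ we obtain
\begin{equation}\label{eq:J}
E[w_t(U)J(X)]\leq0,\qquad\text{where }J(u)=\psi(u-z)-\psi(u-z-\eta D(u)).
\end{equation}
The function $J$ has the sign of $D$. Below, $k_1$ and $k_2$ are positive constants depending only on $a$. If $|u|\leq b/2$, then $D(u)\geq2b$, and the mean value theorem gives
\[
J(u)\geq\psi(u-z)-\psi(u-z-2\eta b)\geq k_1\eta\, b|z|^{a-1}.
\]
If $D(u)<0$, then \eqref{eq:D} gives $|u-z|=|u|+|z|$ and $\eta|D(u)|\leq4\eta|u|\leq|u|/2$, so
\[
J(u)\geq-k_2\eta\,|u|(|u|+|z|)^{a-1}.
\]
The sets $\{|u|\leq b/2\}$ and $\{D<0\}$ lie on the same side of $z$, and hence receive the same weight in \eqref{eq:J}. Discarding the remaining non-negative part and dividing by $\eta$, we find
\[
k_1\,b|z|^{a-1}P(|X|\leq b/2)\leq k_2\,E\bigl[|X|(|X|+|z|)^{a-1}\bigr]\leq k_2\,|z|^{(a-1)_+}E[(1+|X|)^a].
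\]
This inequality involves $\eps$ only through $z$. As $|z|\to\infty$ its left hand side has the order $|z|^{\beta+a-1}$, and $\beta+a-1>(a-1)_+$. Hence $|z|$ is bounded.
\end{proof}

\section{Distributions with a prescribed conversion function}\label{sec:main}
We can now solve, for every order $p>1$, the problem considered by \cite{Koenker93} and \cite{Zou14} for $p=2$. We start with uniqueness.

\begin{theorem}\label{thm:unique}
Let $p>1$ and $X,Y\in\Xp$. Then $\omega_X=\omega_Y$ if and only if $Y\stackrel{d}{=}\mu+\lambda X$ for some $\mu\in\R$ and $\lambda>0$.
\end{theorem}
\begin{proof}
Variables of the same type have the same conversion function. Conversely, suppose that $\pi_X=\pi_Y$ and that $X$ and $Y$ are not of the same type. By Proposition~\ref{prop:max}, none of the functions $y_t-\lambda x_t$, $\lambda>0$, attains its supremum or infimum on $(0,1)$. By Proposition~\ref{prop:tail}, applied also to $-X,-Y$ and with the two variables exchanged, $X$ and $Y$ are unbounded on the same sides. There are three cases.

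If both endpoints are finite, take $\lambda=(y_1-y_0)/(x_1-x_0)$. Then $y_t-\lambda x_t$ is continuous on $[0,1]$ and has equal values at $0$ and $1$. It therefore has a global extremum in $(0,1)$, a contradiction.

If exactly one endpoint is finite, we may assume after a reflection and translations that $x_0=y_0=0$ and $x_1=y_1=\infty$. By Proposition~\ref{prop:tail} we may rescale $Y$ so that $y_t/x_t\to1$ as $t\to1$. For $\lambda>1$ the function $y_t-\lambda x_t$ vanishes at $0$ and tends to $-\infty$ at $1$. It has no maximum in $(0,1)$, so it is nowhere positive. Similarly, for $0<\lambda<1$ it is nowhere negative. Letting $\lambda\to1$ we get $y_t=x_t$ for all $t$, a contradiction.

If both endpoints are infinite, let $\lambda_0$ and $\lambda_1$ be the limits of $y_t/x_t$ at $0$ and $1$. If they differ, take $\lambda$ strictly between them. Then $y_t-\lambda x_t$ tends to $+\infty$ at both ends or to $-\infty$ at both ends, so it has a global extremum, which is impossible. Thus $\lambda_0=\lambda_1$, and Proposition~\ref{prop:PL} applied to $X$ and $Y/\lambda_1$ gives a contradiction.
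\end{proof}

The next theorem describes all conversion functions.

\begin{theorem}\label{thm:exist}
Let $p>1$ and let $\omega:(0,1)\to[0,1]$. There exists $X\in\Xp$ such that
\[
\rho_{p,\omega(\tau)}(X)=q_\tau(X)\qquad\text{for all }\tau\in(0,1)
\]
if and only if $\omega$ is non-decreasing, left-continuous and satisfies \eqref{eq:omega}.
\end{theorem}
\begin{proof}
The conditions say that $\omega$ is the left-continuous quantile function of an admissible measure $\pi$. They are necessary by Proposition~\ref{prop:nec}. For sufficiency we have to find $X$ with $\pi_X=\pi$.

Suppose first that $\pi$ consists of positive masses $m_0,\ldots,m_{n+1}$ at points $0=t_0<t_1<\cdots<t_{n+1}=1$. For $z\in[0,1]^n$ put $z_0=0$ and $z_{n+1}=1$, and let $X(z)$ have the law $\sum_i m_i\delta_{z_i}$. Define
\[
\Phi(z)=\bigl(\rho_{p,t_1}(X(z)),\ldots,\rho_{p,t_n}(X(z))\bigr)\in[0,1]^n .
\]
The function $R_{X(z)}(x)$ is continuous in $(z,x)$ and non-increasing in each $z_i$, so $\Phi$ preserves the coordinatewise order. The iterates $z^{(k+1)}=\Phi(z^{(k)})$, with $z^{(0)}=0$, therefore increase to a limit $z$. Passing to the limit in $R_{X(z^{(k)})}(z_i^{(k+1)})=t_i$ gives $R_{X(z)}(z_i)=t_i$ for $1\leq i\leq n$. This equality also holds for $i=0$ and $i=n+1$. Hence $\pi_{X(z)}=\pi$.

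A general admissible $\pi$ is the weak limit of measures $\pi_n$ of this form. Let $X_n$ be standardised with $\pi_{X_n}=\pi_n$. Since $E|X_n|^a=2$, a subsequence converges in distribution to some $X$. By Proposition~\ref{prop:lim}, $X$ is standardised and $\pi_X=\pi$.
\end{proof}

Together, the two theorems give a bijection between the types in $\Xp$ and a set of functions which is the same for every $p>1$. This bijection is continuous in both directions. In particular, the whole sequence of discrete approximations in the last proof converges.

\begin{corollary}
Let $X,X_1,X_2,\ldots$ be standardised. Then $X_n\to X$ in distribution if and only if $\omega_{X_n}(\tau)\to\omega_X(\tau)$ at every continuity point $\tau$ of $\omega_X$.
\end{corollary}
\begin{proof}
The second condition is equivalent to the weak convergence of $\pi_{X_n}$ to $\pi_X$, and it follows from the first by Proposition~\ref{prop:lim}. Conversely, assume that it holds. The sequence $(X_n)$ is tight. By Proposition~\ref{prop:lim}, each of its subsequential limits $Y$ is standardised and has $\pi_Y=\pi_X$. By Theorem~\ref{thm:unique}, $Y\stackrel{d}{=}X$.
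\end{proof}

We next show that the location-scale assumption used by \cite{YT96} for expectiles is necessary as well as sufficient, for every order.

\begin{corollary}
Let $Y$ be a response and $Z$ a vector of covariates. Suppose that almost every conditional law of $Y$ given $Z$ is non-degenerate and has a finite moment of order $p-1$. The following are equivalent.
\begin{enumerate}
\item There is a function $\omega$ such that, for almost every $z$, the equality $\rho_{p,\omega(\tau)}(Y\mid Z=z)=q_\tau(Y\mid Z=z)$ holds for all $\tau\in(0,1)$.
\item $Y=\mu(Z)+\sigma(Z)e$, where $\mu$ and $\sigma>0$ are measurable and $e$ is independent of $Z$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under the second condition all the conditional laws have the same type, which gives the first. Conversely, define the measurable functions $\mu(z)=\rho_{p,1/2}(Y\mid Z=z)$ and $\sigma(z)=E[(Y-\mu(z))_+^a\mid Z=z]^{1/a}$, and let $e=(Y-\mu(Z))/\sigma(Z)$. For almost every $z$ the conditional law of $e$ is standardised and has conversion function $\omega$. By Theorem~\ref{thm:unique} it does not depend on $z$.
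\end{proof}

By Theorem~\ref{thm:unique}, every computation of a conversion function yields a characterisation of a distribution. The following family is an illustration. For $k=1$ it contains the identity of \cite{BBP16}, extended to real $p$, and its converse.

\begin{corollary}
Let $p>1$, $k>0$ and $\omega(\tau)=\tau^k/(\tau^k+(1-\tau)^k)$. There is $X\in\Xp$ with $\omega_X=\omega$ if and only if $k\geq1$, and its type is then unique and symmetric. It is the Student $t$ distribution with $p$ degrees of freedom for $k=1$, and the uniform distribution for $k=p$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:omega} holds exactly when $k\geq1$. If $X$ is the standardised solution, then $-X$ is a standardised solution too, because $\omega(1-\tau)=1-\omega(\tau)$. Hence $X\stackrel{d}{=}-X$. For the uniform distribution on $(0,1)$ we have $M_X^-(x)=x^p/p$ and $M_X^+(x)=(1-x)^p/p$ on $[0,1]$, which gives $k=p$.

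Finally, let $\Theta$ have the density $C\sin^a\theta$ on $(0,\pi)$ and put $X=-\cot\Theta$. Then $\sqrt p\,X$ is a Student $t$ variable with $p$ degrees of freedom. For $x=-\cot\varphi$ we have $x-X=\sin(\varphi-\Theta)/(\sin\varphi\sin\Theta)$, and so
\[
M_X^-(x)=\frac{C}{\sin^a\varphi}\int_0^\varphi\sin^a(\varphi-\theta)\d\theta=\frac{F_X(x)}{\sin^a\varphi}.
\]
By symmetry $M_X^+(x)=(1-F_X(x))/\sin^a\varphi$. Thus $R_X=F_X$ and $\omega_X(\tau)=\tau$.
\end{proof}

One may ask whether the quantiles in Theorem~\ref{thm:unique} can be replaced by generalised quantiles of a second order. In general they cannot. \cite{BMP22} showed that the $L_3$-quantiles and $L_4$-quantiles coincide for the Student $t$ distribution with six degrees of freedom, but this property is shared by a continuum of types.

\begin{proposition}
Let $P_\eps(x)=4x^3+3x+\eps$ and $W_\eps=(1+P_\eps^2)^{1/2}$. If $|\eps|$ is small enough, then $f_\eps=W_\eps^{(4)}/48$ is a probability density with mean $0$, variance $1/4$ and third moment $-\eps/4$. Its $L_3$-quantiles and $L_4$-quantiles coincide at every level.
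\end{proposition}
\begin{proof}
We have $W_0=4(1+x^2)^{3/2}-3(1+x^2)^{1/2}$, and differentiation gives $f_0=\frac{15}{16}(1+x^2)^{-7/2}$. For large $|x|$, the function $|x|^3(W_\eps-|P_\eps|)$ is a power series in $1/x$ with constant term $1/8$, which converges uniformly for $|\eps|\leq1$. Differentiating term by term, we get $f_\eps(x)=\frac{15}{16}|x|^{-7}(1+O(1/|x|))$ uniformly in $\eps$. Since $f_\eps\to f_0$ uniformly on compact sets, $f_\eps$ is positive everywhere for small $|\eps|$.

The same expansion shows that the $j$-th derivative of $W_\eps+P_\eps$ at $-\infty$, and that of $W_\eps-P_\eps$ at $+\infty$, are $O(|x|^{-3-j})$. Integration by parts then gives
\[
\int(x-u)_+^3f_\eps(u)\d u=\frac{W_\eps(x)+P_\eps(x)}{8},\qquad
\int(u-x)_+^3f_\eps(u)\d u=\frac{W_\eps(x)-P_\eps(x)}{8}.
\]
The difference of these integrals is $\int(x-u)^3f_\eps(u)\d u=x^3+3x/4+\eps/4$. Comparing coefficients shows that $f_\eps$ has total mass one and the stated moments. Their product is the constant $1/64$. Taking its logarithmic derivative we find, for $X$ with density $f_\eps$,
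\[
\frac{E[(x-X)_+^2]}{E[(X-x)_+^2]}=\frac{E[(x-X)_+^3]}{E[(X-x)_+^3]}\qquad\text{for all }x.
\]
Hence \eqref{eq:foc} has the same solution for $p=3$ and $p=4$.
\end{proof}

We do not determine here all the pairs of orders greater than one for which uniqueness holds.

\appendix
\section*{Appendix}
We prove Proposition~\ref{prop:tail}. The idea is that each value of $y_t/x_t$ is, up to a small error, bounded on both sides by averages of the values at later levels. As in the proof of Liouville's theorem from Harnack's inequality, a comparison of the averaging measures then rules out oscillation.

Let $\pi$ be the common restriction of $\pi_X$ and $\pi_Y$ to $[t_0,1]$. Since $y_1=\infty$, we have $\pi(\{1\})=0$ and $\pi((c,1))>0$ for every $c\in[t_0,1)$. We take $t_0\geq1/2$, increase it as required in Step~1, and then keep it fixed. All levels below lie in $[t_0,1)$. The symbol $\asymp$ means that the ratio of two quantities lies between positive constants depending only on $p$, $t_0$ and the laws of $X$ and $Y$. For a positive increasing function $A$ on $[t_0,1)$ put
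\[
N_A(t)=\int_{(t,1)}\Bigl(\frac{A_s}{A_t}-1\Bigr)^a\d\pi(s).
\]

\medskip\noindent\emph{Step 1: eliminating the lower partial moment.}
Let $\delta=\min(a,1)$ and $y>0$. If $a\geq1$, Minkowski's inequality gives $|M_Y^-(y)^{1/a}-y|\leq(E|Y|^a)^{1/a}$. If $a<1$, then $|M_Y^-(y)-y^a|\leq E|Y|^a$. In either case there is $C>0$ such that, for large $y$,
\begin{equation}\label{eq:lower}
1-Cy^{-\delta}\leq\frac{M_Y^-(y)^{1/a}}{y}\leq1+Cy^{-\delta}.
\end{equation}
Choose $t_0$ so that $y_{t_0}>0$ and so that \eqref{eq:lower} holds, with $Cy^{-\delta}\leq1/2$, for $y\geq y_{t_0}$. Define
\[
y_t^\pm=(y_t^\delta\pm C)^{1/\delta}.
\]
These functions are positive, continuous and strictly increasing. They satisfy $y^-_t\leq y_t\leq y^+_t$, $y_t^\pm/y_t\to1$, and $y_s^\pm-y_t^\pm\asymp y_s-y_t$ for $s>t$.

The function $\phi(v)=(1+v)^{1/\delta}-1$ is convex on $[0,\infty)$ and vanishes at $0$. For $s>t$ and $v=(y_s/y_t)^\delta-1$ we have
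\[
\frac{y_s}{y_t}-1=\phi(v),\qquad \frac{y_s^\pm}{y_t^\pm}-1=\phi\Bigl(\frac{v}{1\pm Cy_t^{-\delta}}\Bigr).
\]
Convexity and \eqref{eq:lower} therefore give
\begin{equation}\label{eq:sandwich}
\frac{y_s^+}{y_t^+}-1\leq\frac{y_s-y_t}{M_Y^-(y_t)^{1/a}}\leq\frac{y_s^-}{y_t^-}-1 .
\end{equation}
Raising to the power $a$, integrating and using \eqref{eq:foc}, we obtain
\begin{equation}\label{eq:N}
N_{y^+}(t)\leq\frac{1-t}{t}\leq N_{y^-}(t)<\infty .
\end{equation}
If $x_1=\infty$, we define $x^\pm$ in the same way, and \eqref{eq:N} holds for them. If $x_1<\infty$, we define only
\[
x_t^-=x_t-x_1+M_X^-(x_{1/2})^{1/a},
\]
which is positive on $[t_0,1)$ when $t_0$ is close to $1$. Since $x^-_t\leq M_X^-(x_t)^{1/a}$, the second inequality in \eqref{eq:sandwich} holds for $X$, and so $(1-t)/t\leq N_{x^-}(t)<\infty$ in this case too.

Each of the functions $A=x^\pm,y^\pm$ just defined satisfies
\begin{equation}\label{eq:size}
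\int_{(c,1)}\Bigl(\frac{A_s}{A_c}\Bigr)^a\d\pi(s)\asymp\pi((c,1))+\frac{1-c}{c}.
\end{equation}
For $y^\pm$ this follows from $(y_s/y_c)^a\asymp1+(y_s-y_c)^a/M_Y^-(y_c)$ and \eqref{eq:foc}, and likewise for $x^\pm$ when $x_1=\infty$. When $x_1<\infty$ we have $x^-\asymp1$, and $M_X^+(x_c)$ is at most a constant multiple of $\pi((c,1))$. Both sides of \eqref{eq:size} are then $\asymp\pi((c,1))$.

\medskip\noindent\emph{Step 2: the two tails have the same order.}
Let $(A,B)$ be the pair $(y^+,x^-)$ or, if $x_1=\infty$, the pair $(x^+,y^-)$. In both cases $N_A\leq N_B$. Given $t\leq c$, let $r$ maximise $B/A$ on $[t,c]$. For $s\in(r,c]$ we have $B_s/B_r\leq A_s/A_r$. Subtracting the integrals over $(r,c]$ from the inequality $N_A(r)\leq N_B(r)$, we get
\begin{equation}\label{eq:cut}
\int_{(c,1)}\Bigl(\frac{A_s}{A_r}-1\Bigr)^a\d\pi(s)\leq\int_{(c,1)}\Bigl(\frac{B_s}{B_r}-1\Bigr)^a\d\pi(s).
\end{equation}
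If $A_c/A_r\geq2$, this implies
\[
\Bigl(\frac{A_c}{2A_r}\Bigr)^a\int_{(c,1)}\Bigl(\frac{A_s}{A_c}\Bigr)^a\d\pi(s)\leq\Bigl(\frac{B_c}{B_r}\Bigr)^a\int_{(c,1)}\Bigl(\frac{B_s}{B_c}\Bigr)^a\d\pi(s).
\]
By \eqref{eq:size} it follows that $A_c/A_r\leq K_0B_c/B_r$, for a constant $K_0\geq2$ independent of $t$ and $c$. The same bound is trivial if $A_c/A_r<2$. Taking $t=t_0$ we conclude that
\[
\frac{B_c}{A_c}\geq\frac{B_r}{K_0A_r}\geq\frac{B_{t_0}}{K_0A_{t_0}}\qquad\text{for all }c .
\]
With the first pair this shows that $x_1=\infty$ and that $x/y$ is bounded away from zero. The second pair is then available, and shows that $y/x$ is bounded away from zero. Thus the continuous function $g_t=y_t/x_t$ satisfies $g\asymp1$. It remains to prove that
\[
\gl=\liminf_{t\to1}g_t\qquad\text{and}\qquad\gu=\limsup_{t\to1}g_t
\]
are equal.

\medskip\noindent\emph{Step 3: averaging inequalities.}
Put $z_t=x_t+y_t$ and $\d\nu(s)=z_s^a\d\pi(s)$. The measure $\nu$ is finite. For $r\leq c$ define a non-zero measure on $(c,1)$ by
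\[
\d\kappa_{r,c}(s)=z_s(z_s-z_r)^{a-1}\d\pi(s)=\Bigl(1-\frac{z_r}{z_s}\Bigr)^{a-1}\d\nu(s).
\]
It is finite except possibly when $a<1$ and $r=c$. When it is finite, let $P_{r,c}$ be the probability measure proportional to it. We write $Qg=\int g\d Q$.

We claim that there is a constant $K\geq1$ with the following property. For every $\eps>0$ there is $t_\eps<1$ such that $\gl-\eps\leq g\leq\gu+\eps$ on $[t_\eps,1)$ and, whenever $t_\eps\leq t\leq c<1$:
\begin{enumerate}
\item[(a)] There is $r\in[t,c]$ with $g_r\geq g_t-\eps$ such that, if $\kappa_{r,c}$ is finite, then $Qg\geq g_t-\eps$ for some probability measure $Q$ with $K^{-1}P_{r,c}\leq Q\leq KP_{r,c}$.
\item[(b)] There is $r'\in[t,c]$ with $g_{r'}\leq g_t+\eps$ such that, if $\kappa_{r',c}$ is finite, then $Q'g\leq g_t+\eps$ for some probability measure $Q'$ with $K^{-1}P_{r',c}\leq Q'\leq KP_{r',c}$.
\end{enumerate}

To see this, put $g^-=y^-/x^+$ and $g^+=y^+/x^-$. We have $g^-\leq g\leq g^+$, and we take $t_\eps$ so large that also $g^+-g^-\leq\eps$ on $[t_\eps,1)$. For (a), let $r$ maximise $g^-$ on $[t,c]$. For $s>c$ put $u=y_s^-/y_r^--1$ and $v=x_s^+/x_r^+-1$. Both are positive, and
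\[
u-v=\frac{x_s^+}{y_r^-}\,(g_s^--g_r^-),\qquad\frac{x_s^+}{y_r^-}\asymp\frac{z_s}{z_r},\qquad\max(u,v)\asymp\frac{z_s-z_r}{z_r}.
\]
For $u\neq v$ the quotient $(u^a-v^a)/(u-v)$ is $\max(u,v)^{a-1}$ times a number between $1$ and $a$. Consequently
\[
u^a-v^a=z_r^{-a}\,\theta_s\,(g_s^--g_r^-)\,z_s(z_s-z_r)^{a-1},
\]
where $\theta_s\asymp1$ uniformly in $r$ and $s$. Inequality \eqref{eq:cut} for the pair $(x^+,y^-)$ now reads
\[
\int\theta_s\,(g_s^--g_r^-)\d\kappa_{r,c}(s)\geq0 .
\]
If $\kappa_{r,c}$ is finite, let $Q$ be the probability measure proportional to $\theta_s\d\kappa_{r,c}(s)$. It is comparable with $P_{r,c}$, with a constant independent of $\eps$, $t$ and $c$, and
\[
Qg\geq Qg^-\geq g_r^-\geq g_t^-\geq g_t-\eps .
\]
In any case $g_r\geq g^-_r\geq g_t-\eps$. This proves (a). For (b), let $r'$ minimise $g^+$ on $[t,c]$. The same computation, with $y^+,x^-$ in place of $y^-,x^+$, turns \eqref{eq:cut} for the pair $(y^+,x^-)$ into $\int\theta'_s(g_s^+-g_{r'}^+)\d\kappa_{r',c}(s)\leq0$ with $\theta'_s\asymp1$, and (b) follows.

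Assume from now on that $\Delta=\gu-\gl>0$. For small $\eps>0$ put
\[
f=\gu+\eps-g,\qquad \tilde f=g-\gl+\eps .
\]
These functions are non-negative on $[t_\eps,1)$ and $f+\tilde f\geq\Delta$. Choose $t_1,t_2\geq t_\eps$ with $g_{t_1}\geq\gu-\eps$ and $g_{t_2}\leq\gl+\eps$, and let $b=\max(t_1,t_2)$. For every $c\in[b,1)$, statement (a) at $t_1$ and statement (b) at $t_2$ give points $r,r'\leq c$ such that
\begin{equation}\label{eq:hl}
g_r\geq\gu-2\eps,\quad P_{r,c}f\leq3K\eps,\qquad\qquad g_{r'}\leq\gl+2\eps,\quad P_{r',c}\tilde f\leq3K\eps,
\end{equation}
where each integral bound holds if the corresponding measure is finite. We reach a contradiction by a suitable choice of $c$, which depends on whether $p>2$ or $p\leq2$.

\medskip\noindent\emph{Step 4: the case $p>2$.}
Here $a>1$, so all the measures $\kappa_{r,c}$ are finite. By continuity of $g$ we can choose $c\geq b$ with $g_c=(\gl+\gu)/2$. Statements (b) and (a) with $t=c$ give
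\[
P_{c,c}f\geq\frac{\Delta}{2K},\qquad P_{c,c}\tilde f\geq\frac{\Delta}{2K}.
\]
Let $r,r'$ be as in \eqref{eq:hl}, and suppose that $r'\leq r$. Then $z_r=\alpha z_{r'}+(1-\alpha)z_c$ for some $\alpha\in[0,1]$. As $a-1>0$, for $s>c$ we have
\[
(z_s-z_r)^{a-1}\asymp\alpha^{a-1}(z_s-z_{r'})^{a-1}+(1-\alpha)^{a-1}(z_s-z_c)^{a-1},
\]
with constants depending only on $a$. Hence $P_{r,c}$ is at least $k$ times a convex combination of $P_{r',c}$ and $P_{c,c}$, where $k>0$ depends only on $a$. Moreover $P_{r',c}f\geq\Delta-P_{r',c}\tilde f\geq\Delta-3K\eps$. Therefore
\[
3K\eps\geq P_{r,c}f\geq k\min\Bigl(\Delta-3K\eps,\frac{\Delta}{2K}\Bigr).
\]
If $r\leq r'$, exchanging $r$ with $r'$ and $f$ with $\tilde f$ gives the same lower bound for $3K\eps$. This bound is false for small $\eps$.

\medskip\noindent\emph{Step 5: the case $1<p\leq2$.}
Now $a\leq1$, and we choose $c$ as in the rising sun lemma of F.~Riesz. Fix $\gamma\in(\gl,\gu)$ which is not the value of $g$ at any atom of $\pi$. This is possible because there are at most countably many atoms. Take $\eps$ so small that $3K\eps<\min(\gu-\gamma,\gamma-\gl)$, and define
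\[
S(c)=\int_{(c,1)}(g_s-\gamma)\d\nu(s),\qquad c\in[b,1).
\]
The function $S$ is continuous except at the atoms of $\pi$. Near each atom $g-\gamma$ has a constant sign, so $S$ is monotone there. It follows that $S$ attains its supremum and infimum on every compact subinterval of $[b,1)$. Since $\nu$ is finite, $S(c)\to0$ as $c\to1$. Thus $S$ attains at least one of its supremum and infimum on $[b,1)$.

Suppose that the infimum is attained at $c$. Then $\int_{(c,d]}(g-\gamma)\d\nu=S(c)-S(d)\leq0$ for $c<d<1$. Taking limits from the left,
\begin{equation}\label{eq:sun}
\int_{(c,d)}(g-\gamma)\d\nu\leq0\qquad\text{for all }d\in(c,1].
\end{equation}
Let $r$ be as in \eqref{eq:hl}. The measure $\kappa_{r,c}$ is finite. This is clear if $r<c$. If $r=c$, then $g_c>\gamma$, so \eqref{eq:sun} forces $\nu$ to vanish on some interval $(c,d)$, and the density of $\kappa_{c,c}$ with respect to $\nu$ is bounded on $[d,1)$.

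The density $(1-z_r/z_s)^{a-1}$ is continuous and non-increasing in $s\in(c,1)$, so its non-empty strict upper level sets are intervals $(c,d)$. Integrating \eqref{eq:sun} over these level sets gives $P_{r,c}\,g\leq\gamma$. Hence
\[
P_{r,c}f\geq\gu-\gamma>3K\eps,
\]
which contradicts \eqref{eq:hl}. If instead the supremum of $S$ is attained at $c$, inequality \eqref{eq:sun} is reversed. The same argument then shows that $\kappa_{r',c}$ is finite and that $P_{r',c}\tilde f\geq\gamma-\gl>3K\eps$, which again contradicts \eqref{eq:hl}.

Thus $\gl=\gu$ for every $p>1$, and Proposition~\ref{prop:tail} is proved. \hfill$\square$

\end{document}
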